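# Agreeing on a Ranking: Genie-Aided Limits for Consensus via Interactive Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes hold rankings of $n$ items and share a noiseless two-way channel. Instead of exact reconstruction, we ask only that both output the same ranking and that it preserve every pairwise comparison on which they agree. Suppose the inputs differ by at most $d$ translocations, or by at most $d$ transpositions, where $1\le d\le n$. We prove that this relaxation saves only $O(d)$ bits of the genie-aided bound $d\log(n^2/d)+O(d)$, even for randomized protocols with unlimited interaction and constant success probability. For $d$ deletions it saves $\log d!\pm O(d)$ bits. For arbitrary inputs, we determine the cost up to $O(n)$ bits for every allowed number of violated comparisons. For single errors and vanishing failure probability, we determine to first order the achievable throughputs of the two links. One translocation can be resolved with half of the genie-aided bound on each link, whereas one transposition cannot.

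## I. Introduction

Copies of a playlist, a priority list or a search ranking drift apart when they are edited at different sites. Su and Milenkovic [1] began the study of the communication needed to repair such copies. They name two possible goals, reconstructing one copy at the other site and reaching a consensus, and they analyze the first. Their benchmark is the *genie-aided bound*, the number of bits needed if the transmitter knew the receiver's copy. Their protocols come within factors of two and five of it for deletions, three for one translocation, and six for one transposition.

For exact reconstruction, the genie-aided bound holds by counting. If computation is unrestricted, Orlitsky's three-message protocol [2] attains it to first order for translocations and transpositions. Any further gain must therefore come from the second goal. Counting no longer gives the same bound there, since the nodes may choose among many outcomes and neither has to learn the other's ranking.

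The closest work we know is of two kinds. On the communication side, Conitzer and Sandholm [3] study the cost of finding the winner under a specified voting rule, and agreement distillation [4] asks for a common output of high entropy. On the combinatorial side, estimates for linear extensions [5]–[7] can be used to show that *deterministic, error-free* consensus on two *arbitrary* rankings needs $\log n!-O(n)$ bits. Counting pairs of permutations comparable in the weak order [8], [9] gives a bound that tolerates errors, but is only half as large. We are not aware of earlier bounds for consensus under a promise on the edits.

Our problem is the following. A transmitter holds $\sigma^X$ and a receiver holds $\sigma^Y$. Both must output the same ranking, and it must place $u$ before $v$ whenever both inputs do. For two full rankings, the valid outputs are exactly the Kemeny medians. We consider two measures of cost:

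- *Total throughput:* the largest number $c$ of bits sent in both directions together.
- *Link throughputs:* the largest numbers $c_{tr}$ and $c_{rt}$ of bits sent on the forward and feedback links.

Our main result concerns inputs that differ by at most $d$ translocations, or by at most $d$ transpositions. Let $g$ be the genie-aided bound. For every $1\le d\le n$, a randomized consensus protocol with success probability $p$ satisfies
$$c\ \ge\ g-O(d)-2\log(1/p).$$
Thus, up to $O(d)$ bits, agreeing is as expensive as copying. For translocations, the bound persists to first order if the output only has to lie within $n^{o(1)}$ translocations of both inputs. The main tool is an entropy inequality for two dependent rankings with no common inversion (Lemma IV.2).

We also find two ways in which consensus does beat the genie-aided bound. For deletions, the optimal total throughput at constant success probability is $\log\binom nd\pm O(d)$. For one translocation, $(1+o(1))\log n$ bits on each link suffice with vanishing failure probability, although reconstruction needs $(2-o(1))\log n$ bits on the forward link.

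Section II gives definitions and tools. Sections III, IV and V treat deletions, translocations and transpositions. Section VI treats arbitrary rankings and approximate consensus.

## II. Notation and Preliminaries

Logarithms are binary and $n\ge2$. A ranking $\sigma=(\sigma_1,\dots,\sigma_n)$ lists the symbols of $[n]$, and $\sigma_W$ is its projection onto $W\subseteq[n]$. A *translocation* removes one symbol and reinserts it elsewhere. A *transposition* swaps two symbols. An *inversion* is a pair of symbols listed in decreasing order, and $\mathrm{Inv}(\sigma)$ is the graph formed by the inversions. We use the standard bounds $(n/k)^k\le\binom nk\le(en/k)^k$ and $n!/(n-k)!\ge(n/e)^k$.

**Definition II.1.** A ranking $z$ of $[n]$ is a *consensus* of $x$ and $y$ if it preserves the order of every pair that $x$ and $y$ both contain and order in the same way.

All our models are invariant under renaming symbols. When $z$ is fixed we therefore take it to be the identity. It is then a consensus exactly when $x$ and $y$ have no common inversion.

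A protocol is a binary tree in which each node specifies who speaks. The nodes may use public random coins. At a leaf, each node outputs a ranking that may depend on its input, the coins and the transcript. The protocol *succeeds* if the two outputs are equal and valid. An $\ell$-bit *fingerprint* of an object is its image under a fresh public random function with values in $\{0,1\}^\ell$.

An edit model specifies a set $E$ of admissible pairs. Unless stated otherwise, success probabilities refer to a uniformly random pair in $E$. Our lower bounds consequently also hold for worst-case inputs. For jointly distributed $X,Y$, put
$$\Phi(X,Y)=H(X\mid Y)+H(Y\mid X).$$
The first lemma is the standard bound on internal information cost [10], used in the spirit of Khrapchenko's method [11].

**Lemma II.2.** *Suppose that every $x$ lies in exactly $\Delta_X$ admissible pairs and every $y$ in exactly $\Delta_Y$. Suppose that, for every $z$, each distribution on the admissible pairs for which $z$ is valid has $\Phi\le\Lambda$. Then a protocol with success probability $p>0$ satisfies*
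$$c\ge\log(\Delta_X\Delta_Y)-\Lambda-2\log(1/p).$$
*If $p=1$, the same bound holds for the expected number of bits.*

*Proof.* Fix coins for which at least $p|E|$ pairs succeed, and let $(X,Y)$ be uniform on those pairs. Since $Y$ takes at most $|E|/\Delta_Y$ values, $H(X\mid Y)\ge\log(p\Delta_Y)$. Likewise, $H(Y\mid X)\ge\log(p\Delta_X)$.

Let $\Pi$ be the transcript and $Z$ the common output. Given $Y$, the forward bits form a prefix-free description of $\Pi$, and $(Y,\Pi)$ determines $Z$. Writing $N_{T\to R}$ for the number of forward bits, we get
$$H(X\mid Y)\le H(\Pi\mid Y)+H(X\mid Y,\Pi)\le\mathbb E[N_{T\to R}]+H(X\mid Y,Z).$$
Add the symmetric inequality and apply the hypothesis for each value of $Z$. If $p=1$, almost every choice of coins succeeds on all of $E$, and we average over the coins. ∎

The next fact is well known; see, e.g., [12]. Minimality refers to inclusion.

**Lemma II.3.** *A graph has at most $2^d$ minimal vertex covers of size at most $d$.*

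*Proof.* Starting from the empty set, repeatedly add an endpoint of the first uncovered edge. Every minimal cover of size at most $d$ is a leaf of the resulting binary tree at depth at most $d$. ∎

Let $\Delta$ be the number of rankings within $d$ translocations, or within $d$ transpositions, of a given ranking. In either model $\Delta_X=\Delta_Y=\Delta$, and the genie-aided bound is $g=\log\Delta$.

**Lemma II.4.** *In both models, $g\ge d\log(n^2/d)-4d$ for $1\le d\le n$.*

*Proof.* If $d>n/2$, rearranging the first $d$ symbols gives $d!\ge(n^2/(4ed))^d$ rankings.

Suppose that $d\le n/2$. Products of $d$ disjoint transpositions give
$$\frac{n!}{(n-2d)!\,2^d\,d!}\ge\Big(\frac{n^2}{2e^2d}\Big)^d$$
rankings. For translocations, choose $d$ of the first $\lfloor n/2\rfloor$ symbols and put them immediately after distinct symbols of the second half. This gives at least $(\lfloor n/2\rfloor\lceil n/2\rceil/(ed))^d\ge(3n^2/(16ed))^d$ distinct rankings. All three counts are at least $(n^2/(16d))^d$. ∎

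Since $\sigma^X$ is itself a consensus, reconstruction supplies upper bounds in both models. A fingerprint of $\sigma^X$ with $\lceil g+\log(1/\varepsilon)\rceil$ bits fails with probability at most $\varepsilon$ on every admissible pair. For error-free protocols, Orlitsky [2] proved that three messages and $\log\Delta+3\log\log\Delta+11$ bits suffice whenever the maximum ambiguities of both nodes equal $\Delta$.

## III. Consensus from Deletions

Let $\sigma^Y$ be obtained from $\sigma^X$ by deleting exactly $d$ symbols. The genie-aided bound is $\log\binom nd+\log d!$. A consensus is any ranking of $[n]$ that contains $\sigma^Y$ as a subsequence.

The first message of Protocol 1 in [1] already achieves consensus. The receiver names the missing symbols, and both nodes put them at the top in increasing order. This is essentially optimal.

**Theorem III.1.** *Consensus from $d$ deletions can be reached without error using $\lceil\log\binom nd\rceil$ bits. Every protocol with success probability $p$ satisfies*
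$$c\ge\log\binom nd-4d-2\log(1/p).$$

*Proof.* Let the identity be a consensus of $X$ and $Y$, and let $U$ be the set of missing symbols. Then $Y$ is increasing, so $U$ covers $\mathrm{Inv}(X)$. Choose a minimal cover $A\subseteq U$.

Given $Y$, we describe $X$ by the subset $A$ of $U$ and the positions of its symbols. Given $X$, we describe $Y$ by $A$, which has at most $2^d$ possibilities by Lemma II.3, and by the symbols of $U\setminus A$. Hence
$$\Phi\le\big(d+\mathbb E|A|\log n\big)+\big(d+(d-\mathbb E|A|)\log n\big)=d\log n+2d.$$
Apply Lemma II.2 with $\Delta_X=\binom nd$ and $\Delta_Y=n!/(n-d)!\ge(n/e)^d$. ∎

The saving $\log d!$ is the cost of the relative order of the edited symbols. We show next that this cost cannot be avoided when both nodes rank those symbols.

## IV. Consensus from Translocations

### A. Multiple translocations

Assume that the inputs differ by at most $d$ translocations, where $1\le d\le n$.

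**Theorem IV.1.** *The genie-aided bound is $g=d\log(n^2/d)+O(d)$, and every consensus protocol with success probability $p$ satisfies*
$$c\ge g-26d-2\log(1/p).$$
*Protocols that always succeed send at least $g-26d$ bits in expectation.*

The relative order of the moved symbols is handled by the following inequality.

**Lemma IV.2.** *Let $X,Y$ be jointly distributed rankings of the same $m$ integers that never have a common inversion. Then*
$$\Phi(X,Y)\le m\log m+9m.$$

*Proof.* Call the symbols $1,\dots,m$. Let $P_i=(x_i,y_i)$ record the positions of symbol $i$ in $X$ and $Y$. Order $[m]^2$ coordinatewise, and put
$$Q(P)=\{P':P'\le P\},\qquad D_i=\bigcup_{j\le i}Q(P_j),\qquad w_i(P)=|Q(P)\setminus D_{i-1}|.$$
Since there is no common inversion, $P_i\notin D_{i-1}$. The positive integers $w_i(P_i)=|D_i\setminus D_{i-1}|$ sum to at most $m^2$. Therefore the positive integers
$$t_i=\lceil w_i(P_i)/m\rceil$$
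sum to at most $2m$. The vector $t=(t_1,\dots,t_m)$ takes at most $\binom{2m}m\le4^m$ values, and concavity gives $\sum_i\log t_i\le m$.

The point $P_i$ belongs to the set
$$S_i=\{P\notin D_{i-1}:w_i(P)\le mt_i\},$$
which is determined by $t$ and the earlier points $P_{<i}$. Suppose that $P\le P'$ both lie in $S_i$. Because $D_{i-1}$ is a down-set and $w_i$ is monotone, the whole rectangle $[P,P']$ lies in $S_i$. It also lies in $Q(P')\setminus D_{i-1}$, so it has at most $mt_i$ points. In particular, the rows and columns of $S_i$ are intervals.

Let $a$ and $b$ count the points of $S_i$ in the row of $P_i$ to its left and to its right. Let $a'$ and $b'$ count those in its column below and above it. All four counts include $P_i$. Apply the rectangle bound to the left end of the row and the top of the column, and then to the bottom of the column and the right end of the row. This gives
$$ab'\le mt_i,\qquad a'b\le mt_i. \tag{1}$$

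For a row of length $\ell$, convexity of the integrand gives
$$\sum_{a=1}^{\ell}\frac1{\sqrt{a(\ell+1-a)}}\le\int_0^{\ell+1}\frac{ds}{\sqrt{s(\ell+1-s)}}=\pi.$$
Thus the weights $1/(\pi\sqrt{ab})$, familiar from the Schur test for Hardy-type operators, sum to at most one along each row. By Gibbs' inequality,
$$H(x_i\mid y_i,P_{<i},t)\le\mathbb E\log(\pi\sqrt{ab}).$$
The same argument applies to columns. Together with (1), it yields
$$H(x_i\mid y_i,P_{<i},t)+H(y_i\mid x_i,P_{<i},t)\le\mathbb E\log(\pi^2mt_i). \tag{2}$$

By the chain rule, and since conditioning reduces entropy,
$$H(X\mid Y)\le H(t)+\sum_iH(x_i\mid y_i,P_{<i},t),$$
and symmetrically for $H(Y\mid X)$. Summing (2) over $i$ gives
$$\Phi\le4m+m\log m+2m\log\pi+m\le m\log m+9m.\qquad∎$$

The lemma is sharp up to $O(m)$, as one sees by taking $X$ increasing and $Y$ uniform. For independent $X$ and $Y$ it is an inequality of the reverse Sidorenko type [7]. We need it for dependent rankings, because both the edit promise and conditioning on success destroy independence.

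*Proof of Theorem IV.1.* Let $(X,Y)$ be any random admissible pair with no common inversion. Choose a set $U$ of at most $d$ symbols whose deletion makes $X$ and $Y$ equal. An inversion of either ranking is a pair on which they disagree, so $U$ covers both inversion graphs. Choose minimal covers $A,B\subseteq U$ of $\mathrm{Inv}(X)$ and $\mathrm{Inv}(Y)$, respectively, and put $W=A\cup B$. All choices are made by a fixed rule.

Let $J$ consist of:

1. the index of $A$ among the minimal covers of $\mathrm{Inv}(X)$ of size at most $d$;
2. the corresponding index of $B$ for $\mathrm{Inv}(Y)$;
3. for each element of $W$ in increasing order, whether it lies in $A$ only, in $B$ only, or in both.

By Lemma II.3, $J$ takes at most $2^d\cdot2^d\cdot\sum_{j\le d}3^j\le16^d$ values.

Given $Y$ and $J$, the set $B$ is known. Naming the set $A\setminus B$ then determines $W$ and $A$. Since $X$ is increasing outside $A$, it is determined by two further items: the set of positions occupied by $A$, and the projection $X_W$. Therefore
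$$H(X\mid Y)\le4d+\mathbb E\log\left[\binom n{|A\setminus B|}\binom n{|A|}\right]+H(X_W\mid Y_W,W).$$
Add the symmetric bound for $H(Y\mid X)$. The lower entries of the four binomial coefficients sum to $2|W|\le2d$. By Vandermonde's identity, their product is at most
$$\binom{4n}{2|W|}\le\binom{4n}{2d}\le(2en/d)^{2d}.$$
For each value of $W$, Lemma IV.2 applies to $(X_W,Y_W)$. We obtain
$$\Phi\le8d+2d\log(2en/d)+d\log d+9d\le d\log(n^2/d)+22d. \tag{3}$$

Taking $X$ to be the identity and $Y$ uniform on its ball gives $\Phi=g$. Hence (3) and Lemma II.4 prove the estimate for $g$. They also show that Lemma II.2 applies with $\Lambda=g+26d$, which completes the proof. ∎

**Remark IV.3.** The coefficient of $\log(1/p)$ cannot be reduced. For $d=1$, let both nodes silently move symbol $1$ to the middle position. They succeed with probability $\Theta(1/n)=\Theta(2^{-g/2})$.

### B. Agreement on any nearby ranking

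For few errors, the requirement to preserve common comparisons can be replaced by mere proximity.

**Theorem IV.4.** *Let $1\le d\le\rho\le n$, and let the inputs differ by at most $d$ translocations. Call an output valid if it is within $\rho$ translocations of both inputs. Then a protocol with success probability $p$ satisfies*
$$c\ge2d\log(n/\rho)-21d-2\log(1/p).$$
*For $\rho=n^{o(1)}$ and constant $p$, this is $(1-o(1))g$.*

*Proof.* Let the identity be valid for $(X,Y)$. Call a symbol $u$ *displaced* in a ranking if its position differs from $u$ by more than $\rho$. A symbol in an increasing subsequence of length $n-\rho$ is not displaced. Each input therefore has at most $\rho$ displaced symbols.

Choose a set $U$ of exactly $d$ symbols whose deletion makes $X$ and $Y$ equal. Use $2d$ bits to record which elements of $U$, in increasing order, are displaced in each input. Suppose that $i$ are displaced in $X$ and $j$ in $Y$. Given $X$ and this record, $Y$ is determined by $U$ and the positions of its elements in $Y$. The number of possibilities is at most
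$$\binom\rho i\binom n{d-i}n^j(2\rho+1)^{d-j}\le\Big(\frac{2e}d\Big)^d(3\rho)^{d+i-j}\,n^{d-i+j}.$$
The bound in the other direction has $i$ and $j$ interchanged. Hence
$$\Phi\le4d+2d\log(6en\rho/d)\le2d\log(n\rho/d)+13d.$$
Now apply Lemmas II.2 and II.4. ∎

### C. A single translocation

For one translocation, $g=2\log n+o(1)$. Theorem IV.1 limits the sum of the two link throughputs, but the nodes can share the load by meeting at an intermediate ranking.

Call $(\alpha,\beta)$ *achievable* if there are consensus protocols with
$$c_{tr}\le(\alpha+o(1))\log n,\qquad c_{rt}\le(\beta+o(1))\log n$$
that succeed with probability $1-o(1)$ on every admissible pair.

For a power of two $s$, let $B_s(\sigma)$ assign to each symbol its block number $\lceil\text{position}/s\rceil$.

> **Protocol 1: Meeting Protocol**
>
> 1. By binary search, find the largest power of two $s$ with $B_s(\sigma^X)\ne B_s(\sigma^Y)$. Test each equality with a fingerprint of $\lceil2\log\log n\rceil$ bits. If there is no such $s$, output the inputs.
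> 2. Exchange fingerprints of $B_s(\sigma^X)$ and $B_s(\sigma^Y)$, each of $\lceil\log(2n\log n)\rceil$ bits, and recover both maps.
> 3. Identify the block boundary $t$, the symbol $v$ that passes from before it in $\sigma^X$ to after it in $\sigma^Y$, and the symbol $w$ that passes the other way.
> 4. Exchange the answers to "$\sigma^X_{t+1}=w$?" and "$\sigma^Y_t=w$?". Put $u=v$ if both answers are yes, and $u=w$ otherwise.
> 5. Each node moves $u$ to position $t$ and outputs the result.

**Theorem IV.5.** *For at most one translocation, $(\alpha,\beta)$ is achievable if and only if $\max(\alpha,\beta)\ge2$ or $\min(\alpha,\beta)\ge1$. Protocol 1 sends $\log n+O((\log\log n)^2)$ bits on each link and fails with probability $O(1/\log n)$.*

*Proof.* Suppose that a symbol moves from position $i$ to position $j$. Say that $t$ is *crossed* if $\min(i,j)\le t<\max(i,j)$. The two maps $B_s$ differ exactly when a multiple of $s$ is crossed. This condition is monotone in the power of two $s$, so Step 1 needs $O(\log\log n)$ tests. At the largest such $s$ exactly one multiple $t$ is crossed, since one of any two consecutive multiples is divisible by $2s$.

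If $i<j$, the moved symbol is $v$, and $w=\sigma^X_{t+1}=\sigma^Y_t$. If $i>j$, the moved symbol is $w$, and $v=\sigma^X_t$. No other symbol changes blocks. Thus $B_s(\sigma^Y)$ is determined by $\sigma^X$, $s$, the moved symbol and its direction. Each node has at most $2n$ candidates in Step 2, and a union bound gives the stated failure probability.

If $i<j$, Step 4 selects $v$. If $i>j$, it selects $w$ unless $(i,j)=(t+1,t)$. In that case the error is an adjacent swap, which is also a move of $v$. So the inputs agree after deleting $u$, and $t$ lies between the two positions of $u$. The output is therefore a consensus.

This achieves $(1,1)$. Sending a fingerprint of either input achieves $(2,0)$ or $(0,2)$.

For the converse, take a uniform pair $(x,y)$ differing by exactly one translocation, and fix the coins. Each ranking has $(n-1)^2$ neighbors. Given $y$, the receiver has at most $2^{c_{tr}}$ possible outputs. It therefore outputs $x$ with probability at most $2^{c_{tr}}/(n-1)^2$.

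A consensus $z\ne x$ is obtained from $x$ by moving the same symbol that was moved to obtain $y$. The pair $(x,z)$ determines that symbol up to two choices, so it leaves at most $2n$ possibilities for $y$. Given $x$, the transmitter has at most $2^{c_{rt}}$ outputs. Hence
$$p\le\frac{2^{c_{tr}}+2n\,2^{c_{rt}}}{(n-1)^2}.$$
Thus $\beta<1$ forces $\alpha\ge2$. By symmetry, $\alpha<1$ forces $\beta\ge2$. ∎

## V. Consensus from Transpositions

Assume now that the inputs differ by at most $d$ transpositions, where $1\le d\le n$. Replacing each transposition by two translocations would double the bound (3) and make it useless. We need a description that exploits the exchange of positions.

**Theorem V.1.** *The genie-aided bound is $g=d\log(n^2/d)+O(d)$, and every consensus protocol with success probability $p$ satisfies*
$$c\ge g-46d-2\log(1/p).$$
*Protocols that always succeed send at least $g-46d$ bits in expectation.*

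*Proof.* Let $(X,Y)$ be any random admissible pair with no common inversion. Let $U$ be the set of symbols whose positions differ, so $|U|\le2d$. These symbols occupy the same set $O$ of positions in both rankings, and they are permuted there in cycles. Remove one symbol of each cycle from $U$ to obtain $U'$. Since $d$ transpositions suffice, $|U'|\le d$.

As before, choose minimal covers $A,B\subseteq U$ of $\mathrm{Inv}(X)$ and $\mathrm{Inv}(Y)$, and put $W=A\cup B$. Symbols outside $W$ appear in increasing order in both rankings. Call a maximal interval of $O$ a *run*.

We claim that, in each of the two rankings, every run contains a symbol of $W$. A symbol of $U\setminus W$ cannot change runs, because it would pass a fixed symbol, which is also outside $W$. If a run contained no symbol of $W$, all its symbols would stay in the run and keep their order. None would move, contradicting the definition of $O$.

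Let $J$ contain the indices of $A$ and $B$ among the minimal covers of size at most $2d$. For each position of $O$ in increasing order, let it also contain five bits, which record:

- whether the position starts a run;
- whether its symbol in $X$ lies in $W$, and whether it lies in $U'$;
- the same two facts for its symbol in $Y$.

Then $J$ takes at most $4^d\cdot4^d\cdot\sum_{j\le2d}32^j\le2^{15d}$ values.

Given $X$ and $J$, we know $A$ and $|B\setminus A|$. Naming $B\setminus A$ gives $W$, and hence the positions of $W$ in $X$. By the claim, these positions and the recorded bits locate every run. We now know $O$, $U'$, and the set of positions occupied by $U'$ in $Y$.

The projection $Y_{U'}$ then determines where each symbol of $U'$ moves. These moves form one path in each cycle, and closing the paths recovers $Y$. Therefore
$$H(Y\mid X)\le15d+\mathbb E\log\binom n{|B\setminus A|}+H(Y_{U'}\mid X_{U'},U').$$
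Add the symmetric bound. The product of the two binomial coefficients is at most $\binom{2n}{s}$, where $s=|A\triangle B|\le2d$. This is at most $(en/d)^{2d}$, since $(2en/s)^s$ increases for $s\le2n$. Applying Lemma IV.2 for each value of $U'$ gives
$$\Phi\le30d+2d\log(en/d)+d\log d+9d\le d\log(n^2/d)+42d.$$
The proof concludes as for Theorem IV.1. ∎

For a single transposition, the load cannot be shared.

**Theorem V.2.** *For at most one transposition, $(\alpha,\beta)$ is achievable if and only if $\max(\alpha,\beta)\ge2$.*

*Proof.* Fingerprints give achievability. For the converse, consider the graph of pairs on which two rankings $x$ and $z$ disagree. Let $L(x,z)$ consist of the rankings obtained from $x$ by swapping either

- the two symbols of a minimal cover of size two, or
- the symbol of a minimal cover of size one and one of its neighbors in $z$.

By Lemma II.3, $|L(x,z)|\le8$.

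Write $x=(\dots,u,\mu,v,\dots)$ and $y=(\dots,v,\mu,u,\dots)$, where the substring $\mu$ is nonempty. A consensus $z$ keeps the prefix, the suffix and the order of $\mu$. There are three cases.

1. If $z$ puts $u$ after the first symbol of $\mu$ and $v$ before the last, then $\{u,v\}$ is a minimal cover for $(x,z)$. Thus $y\in L(x,z)$.
2. If the same holds with $u$ and $v$ interchanged, then $x\in L(y,z)$.
3. Otherwise $u$ and $v$ both precede $\mu$ or both follow it. They are then adjacent in $z$, and one of them alone is a minimal cover for $(x,z)$. Again $y\in L(x,z)$.

Take a uniform pair differing by exactly one transposition. Count the possible outputs as in Theorem IV.5, and allow separately for the $n-1$ adjacent swaps. This gives
$$p\le\frac{8\cdot2^{c_{tr}}+8\cdot2^{c_{rt}}+n}{\binom n2},$$
which tends to zero if $\alpha<2$ and $\beta<2$. ∎

## VI. Arbitrary Rankings and Approximate Consensus

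Finally, let all pairs of rankings be admissible, so that the genie-aided bound is $\log n!$. Call $z$ valid if it reverses at most $V$ pairs on which the inputs agree. Equivalently, the sum of its Kendall distances to the inputs exceeds the minimum by at most $2V$.

**Theorem VI.1.** *Let $0\le V\le\binom n2$ and $k=\max(1,\lceil V/n\rceil)$. A deterministic one-way protocol with at most $n\log(n/k)+n+1$ bits always succeeds. Every protocol with success probability $p$ satisfies*
$$c\ge n\log(n/k)-18n-2\log(1/p).$$

*Proof.* The transmitter cuts its ranking into consecutive blocks of length $k$, the last possibly shorter, and sends the block number of every symbol. Both nodes list the blocks in order and sort each block by symbol. At most $n(k-1)/2\le V$ pairs are ordered against $\sigma^X$.

For the converse, let $X,Y$ have at most $V$ common inversions. Give every symbol an independent uniform color $\chi(v)\in[k]$, independently of $(X,Y)$. The graph of monochromatic common inversions has at most $V/k\le n$ edges in expectation.

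Properly color this graph greedily with positive integers $\gamma(v)$. Each $\gamma(v)$ is at most one more than the number of earlier neighbors of $v$, so $\mathbb E\sum_v\gamma(v)\le2n$. Gibbs' inequality with weights $2^{-j}$ gives $H(\gamma)\le2n$.

Partition the symbols into classes $C$ according to $(\chi(v),\gamma(v))$, and put $n_C=|C|$. No class contains a common inversion. A ranking is determined by its projections onto the classes and one of $n!/\prod_Cn_C!$ interleavings. Conditioning on $\chi$ does not change $\Phi$, and revealing $\gamma$ costs at most $2n$ bits in each direction. Lemma IV.2 therefore gives
$$
\begin{aligned}
\Phi&\le4n+2\log n!+\mathbb E\sum_C\big(n_C\log n_C+9n_C-2\log n_C!\big)\\
&\le2\log n!+16n-\mathbb E\sum_Cn_C\log n_C .
\end{aligned}
$$
Gibbs' inequality, now with weights $2^{-j}/k$ on the classes, yields
$$\sum_Cn_C\log(n/n_C)\le n\log k+\sum_v\gamma(v).$$
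Hence $\Phi\le2\log n!-n\log(n/k)+18n$. Apply Lemma II.2 with $\Delta_X=\Delta_Y=n!$. ∎

**Remark VI.2.** Suppose that two or more voters communicate by broadcast and must all output a common ranking that respects unanimous comparisons. Give $\sigma^X$ to one voter and $\sigma^Y$ to all the others. Theorem VI.1 with $V=0$ shows that constant success probability on every profile requires $\log n!-O(n)$ bits. A dictatorship uses $\lceil\log n!\rceil$ bits, so no aggregation rule respecting unanimity saves more than $O(n)$ bits over it.

## VII. Conclusion

The genie-aided bounds for translocations and transpositions remain valid, up to $O(d)$ bits, when exact reconstruction is weakened to randomized consensus with constant success probability. For deletions, consensus saves $\log d!\pm O(d)$ bits. For single errors and vanishing failure probability, a translocation permits an even split of the communication between the two links, while a transposition does not.

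We have not determined the achievable link throughputs for multiple errors. We also do not know whether Theorem IV.4 is tight when $\rho$ is a fixed power of $n$.
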